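\documentclass[prl,twocolumn]{revtex4}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{times}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A Short Proof of Efficient Tomography for Matrix Product States}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
This note gives a short and complete proof of the result of Landon-Cardinal,
Liu and Poulin that every matrix product state can be learned, and certified,
with polynomially many copies, local gates and classical operations. Each
tensor is read off as the principal components of raw measurement outcomes.
The infidelity of the output is then exactly a sum of one term per site, and
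the Cauchy--Schwarz inequality bounds each term, whatever errors were made
earlier. The reconstruction needs no tomography theorem, perturbation theory
or union bound.
\end{abstract}

\maketitle

A matrix product state (MPS) \cite{FNW92,Whi92} of $n$ qudits of dimension
$d\geq2$ is a unit vector whose amplitudes are matrix products
$A_1^{z_1}\cdots A_n^{z_n}$, the first factor being a row and the last a
column. It has bond dimension $\chi$ if no factor has more than $\chi$ rows or
columns, so that $nd\chi^2$ numbers describe it.

Learning a general state takes exponentially many copies. Landon-Cardinal, Liu
and Poulin \cite{LLP10} showed that polynomial resources suffice for any MPS,
and that the answer can be certified; see also \cite{CPF10}. They perform
tomography on a few sites, disentangle one site, postselect, and repeat. Their
error estimate assumes that each support is found to a given precision, which
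sampling cannot guarantee when some Schmidt coefficients are tiny. Complete
finite-sample analyses came later \cite{BBK25,LCH25,CMS26}. The closest to
this note is \cite[Secs.~4.1--4.2]{CMS26}. It builds a tomography subroutine
for postselected states and carries a lower bound on the postselection
probability along the chain, in about thirteen pages.

Here we prove the following statement from scratch. There is a protocol that
measures $nN$ copies of an arbitrary state $\rho$, one at a time, and returns
an MPS $\ket\phi$ of bond dimension $\chi$. For every MPS $\ket\psi$ of bond
dimension $\chi$, it satisfies
\begin{equation}\label{main}
\E\bigl[1-\bra\phi\rho\ket\phi\bigr]
 \leq n\bigl(1-\bra\psi\rho\ket\psi\bigr)+n\eta ,
\end{equation}
where $\eta=(d\chi+1)\sqrt{2\chi/N}$. Each copy goes through at most $n$
gates, each on at most $k=\lceil\log_d\chi\rceil+1$ adjacent sites, followed
by measurements in the standard basis. The classical work is
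$\poly(n,d,\chi,N)$, and the fidelity $\bra\phi\rho\ket\phi$ can itself be
measured.

The simplification comes from keeping the analysis linear in $\rho$. A run
that would fail postselection is recorded as the zero vector, and nothing is
renormalized. We then need no bound on the postselection probability, no
comparison with an ideal circuit, and no induction hypothesis on the accuracy
of earlier steps. The last site is treated like the others, and the bond
dimension of the output is $\chi$, where \cite{LLP10} allows $d\chi$. One
drawback is that (\ref{main}) asks for a factor $\chi$ more copies than
\cite{CMS26}. We also do not address the later agnostic guarantees for states
far from every MPS \cite{BBK25,LCH25,CMS26,CC26}.

The ingredients are known, and the contribution is the way they are combined.
The staircase circuit and the use of the Schmidt rank come from
\cite{LLP10,SSV05}, and subnormalized states appear in \cite{BBK25,CMS26}.
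Adding up discarded weights is standard in MPS truncation
\cite{VC06,Ose11,CPF10}. Equation~(\ref{mean}) is familiar from tomography in
random bases \cite{GKKT20}, and (\ref{step}) is the usual excess-risk argument
for principal components \cite{RW20}. Each of these is derived below.

\paragraph{Direct MPS tomography}
Write $\rho_i$ for the reduced state on sites $1,\ldots,i$, and suppose for
now that $\rho=\ket\psi\bra\psi$ is an MPS. Set $r_i=\min(\chi,d^i)$ for
$0\leq i<n$, and $r_n=1$. Cutting the matrix product after its $i$th factor
gives the only property of $\ket\psi$ that we use:
\begin{equation}\label{rank}
\rank\rho_i\leq r_i .
\end{equation}

Read a basis string $z_1\ldots z_i$ as an integer in base $d$, so that
appending a site gives $\ket b\ket z=\ket{bd+z}$, and identify $\CC^D$ with
the span of $\ket0,\ldots,\ket{D-1}$. The aim is to keep this integer small.
If the first $i-1$ sites read less than $r_{i-1}$, then the first $i$ sites
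read less than $D=dr_{i-1}$. By (\ref{rank}), a rotation of $\CC^D$ brings
them back below $r_i$. At the end the whole chain reads $0$.

Note that $r_i\leq D\leq\min(d\chi,d^i)$, so integers below $D$ have at most
$\min(i,k)$ digits. A unitary on $\CC^D$ is therefore implemented by one gate
on the last $\min(i,k)$ of the sites $1,\ldots,i$, acting trivially on their
remaining basis states. Such a gate has dimension at most $d^2\chi$.

The protocol builds circuits $C_i=U_i\cdots U_1$, starting from $C_0=I$. For
$i=1,\ldots,n$, with $D=dr_{i-1}$:
\begin{enumerate}
\item Apply $C_{i-1}$ to a fresh copy, then a Haar-random unitary $V$ on
$\CC^D$. Measure sites $1,\ldots,i$, obtaining an integer $x$. Record
$\ket v=V^\dagger\ket x\in\CC^D$ if $x<D$, and the zero vector otherwise.

\item Let $M$ be the average of $\ket v\bra v$ over $N$ independent runs.

\item Let $\ket{m_0},\ldots,\ket{m_{D-1}}$ be orthonormal eigenvectors of $M$,
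in order of decreasing eigenvalue. Set $U_i=\sum_a\ket a\bra{m_a}$.
\end{enumerate}

The output is $\ket\phi=C_n^\dagger\ket0$, and its tensors are the leading
eigenvectors themselves. Indeed, put $(A_i^z)_{ba}=\langle bd+z\ket{m_a}$ for
$b<r_{i-1}$ and $a<r_i$. Then
\begin{equation}
C_i^\dagger\ket a=C_{i-1}^\dagger\ket{m_a}
 =\sum_{b,z}(A_i^z)_{ba}\,\bigl(C_{i-1}^\dagger\ket b\bigr)\ket z ,
\end{equation}
and iterating gives
$\langle z_1\ldots z_n\ket\phi=A_1^{z_1}\cdots A_n^{z_n}$. The computer only
samples, adds and diagonalizes matrices of size at most $d\chi$, so the costs
are as stated.

\paragraph{Accuracy}
We first treat statistical error, then states that are not exactly MPS, and
finally imperfect devices.

Let $w_i$ be the probability that sites $1,\ldots,i$ read less than $r_i$
after $C_i$ is applied. Thus $w_0=1$ and $w_n=\bra\phi\rho\ket\phi$. Fix $i$
and condition on the earlier steps, whatever their results. Let $\sigma$ be
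the top left $D\times D$ corner of $C_{i-1}\rho_iC_{i-1}^\dagger$, and let
$P=\sum_{a<r_i}\ket{m_a}\bra{m_a}$. Since $bd+z<D$ exactly when $b<r_{i-1}$,
and since $U_i^\dagger\ket a=\ket{m_a}$,
\begin{equation}\label{weights}
w_{i-1}=\Tr\sigma,\qquad w_i=\Tr P\sigma .
\end{equation}

For each $x<D$, the unit vector $\ket u=V^\dagger\ket x$ is uniformly
distributed, and it is recorded with probability $\bra u\sigma\ket u$. The
average of $(\ket u\bra u)^{\otimes2}$ is the normalized projector on the
symmetric subspace, $(I+\mathrm{SWAP})/(D^2+D)$. Hence the mean of $M$ is
\begin{equation}\label{mean}
\bar M=D\!\int\!\bra u\sigma\ket u\,\ket u\bra u\,du
 =\frac{\sigma+(\Tr\sigma)I}{D+1}.
\end{equation}
The $N$ terms of $M$ are independent. Each has Hilbert--Schmidt norm $1$ with
probability $\Tr\sigma$ and vanishes otherwise, so
\begin{equation}\label{var}
\E\|\bar M-M\|_2^2\leq(\Tr\sigma)/N\leq1/N .
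\end{equation}

Taking a corner cannot increase the rank. By (\ref{rank}), there is a
projector $Q$ of rank $r_i$ on $\CC^D$ with $Q\sigma=\sigma$, and so
$w_{i-1}-w_i=\Tr(Q-P)\sigma$. Now $\Tr Q=\Tr P$, and $\Tr QM\leq\Tr PM$
because $P$ selects the largest eigenvalues of $M$. Therefore
\begin{align}
\Tr(Q-P)\sigma&=(D+1)\Tr(Q-P)\bar M\nonumber\\
&\leq(D+1)\Tr(Q-P)(\bar M-M)\nonumber\\
&\leq(D+1)\,\|Q-P\|_2\,\|\bar M-M\|_2 .\label{step}
\end{align}
Since $\|Q-P\|_2^2\leq2\chi$, the right side has expectation at most $\eta$ by
(\ref{var}). Summing over $i$ gives $\E[1-w_n]\leq n\eta$. This completes the
proof for an exact MPS.

With a suitable global phase, $\|\ket\psi-\ket\phi\|^2\leq2(1-w_n)$. By
Markov's inequality, $\eta\leq\epsilon^2/(8n)$ gives
$\|\ket\psi-\ket\phi\|\leq\epsilon$ with probability at least $3/4$. This
takes $O(n^3d^2\chi^3/\epsilon^4)$ copies in all.

Next let $\rho$ be arbitrary. Given an MPS $\ket\psi$, put
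$\Delta=1-\bra\psi\rho\ket\psi$, and let $\Pi$ project on the support of its
reduced state on sites $1,\ldots,i$. Then $\rank\Pi\leq r_i$ and
$\Tr\Pi\rho_i\geq1-\Delta$. In
\begin{equation}
\rho_i=\sqrt{\rho_i}\,\Pi\sqrt{\rho_i}+\sqrt{\rho_i}\,(I-\Pi)\sqrt{\rho_i},
\end{equation}
both terms are positive, the first has rank at most $r_i$, and the second has
trace at most $\Delta$. The corner $\sigma$ inherits such a decomposition.
Choosing $Q$ to contain the support of its first term gives
$w_{i-1}-w_i\leq\Delta+\Tr(Q-P)\sigma$. Inequality (\ref{step}) is unchanged,
and (\ref{main}) follows.

To certify the output, apply $C_n$ to fresh copies and count how often the
chain reads $0$. This happens with probability exactly $w_n$, with no
assumption on $\rho$. If every MPS of bond dimension $\chi$ has $\Delta>\tau$,
then $1-w_n>\tau$, because $\ket\phi$ is one of them. If one has
$\Delta\leq\tau/(16n)$, and $\eta\leq\tau/(16n)$, then $1-w_n\leq\tau/2$ with
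probability at least $3/4$. Estimating $w_n$ to within $\tau/4$, from
$O(1/\tau^2)$ copies, separates the two cases. As usual, the failure
probability drops to $\delta$ if we run the protocol $O(\log(1/\delta))$
times, use $O(\log(1/\delta)/\tau^2)$ copies for each estimate, and keep the
best candidate.

Finally, (\ref{step}) holds for whichever Hermitian matrix $M$ was
diagonalized. Suppose the runs are independent, but faulty gates and detectors
change the distribution of each outcome by at most $\nu$ in total variation.
The mean of $M$ then moves by at most $2\nu$, so (\ref{main}) holds with
$N^{-1/2}+2\nu$ in place of $N^{-1/2}$. One may instead assume, as in
\cite{LLP10}, that $\rho$ is an MPS and that every subspace is found to within
$\epsilon$, meaning $\|Q-P\|\leq\epsilon$ in operator norm. Then
$(I-P)\sigma=(Q-P)\sigma$ gives
$w_{i-1}-w_i=\Tr(Q-P)\sigma(Q-P)\leq\epsilon^2$, and so
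\begin{equation}
\bigl\|\ket\psi-\ket\phi\bigr\|\leq\sqrt{2n}\,\epsilon ,
\end{equation}
compared with $n^2\epsilon$ in \cite{LLP10}. In particular, exact data give
exact recovery.

\paragraph{Degenerate and mixed states}
Only (\ref{rank}) was used, so injectivity plays no role. GHZ states, W states
and MPS codewords of convolutional codes are all covered. For a GHZ state, no
$\rho_i$ with $i<n$ depends on the relative phase, which appears in the
leading eigenvector at step $n$. An MPS on a ring satisfies (\ref{rank}) with
$\chi^2$ in place of $\chi$, and is learned in the same way.

Suppose that $\rho$ is mixed, with $\rank\rho_i\leq\chi$ for all $i<n$. The
first $n-1$ steps still give $\E[1-w_{n-1}]\leq n\eta$. At step $n$, keep the
whole matrix $\hat\sigma=(D+1)M-(\Tr M)I$. This linear function of $M$ sends
$\bar M$ to $\sigma$ and stretches $\|\cdot\|_2$ by at most $D+1$, so
$\E\|\hat\sigma-\sigma\|_1\leq(D+1)\sqrt{D/N}\leq\sqrt d\,\eta$. For a state
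$\omega$ and a projector $R$, applying Cauchy--Schwarz to
$(I-R)\omega+R\omega(I-R)$ gives the gentle measurement bound
$\|\omega-R\omega R\|_1\leq2\sqrt{1-\Tr R\omega}$ (cf.~\cite{Win99}). Taking
$\omega=C_{n-1}\rho C_{n-1}^\dagger$ and $R$ the projector on $\CC^D$, we get
\begin{equation}
\E\bigl\|\rho-C_{n-1}^\dagger\hat\sigma C_{n-1}\bigr\|_1
 \leq2\sqrt{n\eta}+\sqrt d\,\eta .
\end{equation}

\paragraph{Fewer copies}
The proof has a by-product, which was not needed above. By (\ref{var}), a step
becomes more accurate as $\Tr\sigma$ decreases, so it pays to repeat it on the
part that was discarded. Let $\rho$ be an MPS and $\epsilon\leq1$. Put
$\gamma=\epsilon^2/(16n)$, $L=\lceil\log_2\log_2(1/\gamma)\rceil$ and
$N=\lceil2\chi(dL\chi+1)^2/\gamma\rceil$, and replace $\chi$ by $L\chi$ in the
definitions of $r_i$ and $k$.

At a site $i<n$, take $U_i=I$ if $D\leq L\chi$. Otherwise collect
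$\ket{m_0},\ldots,\ket{m_{L\chi-1}}$ in $L$ rounds of $N$ runs, and complete
them to a basis. Each round works in the orthogonal complement, within $\CC^D$,
of the vectors already kept, and keeps $\chi$ leading eigenvectors. The
compression of $\sigma$ to this complement still has rank at most $\chi$. By
(\ref{var}) and (\ref{step}), its trace $t_l$ after $l$ rounds obeys
$\E t_l\leq\sqrt{\gamma\,\E t_{l-1}}$. The loss $w_{i-1}-w_i=t_L$ thus has
mean at most $\gamma^{1-2^{-L}}\leq2\gamma$.

At site $n$, run the original step once. There $\sigma=(\Tr\sigma)Q$, so the
loss is $\ell=\frac12\|Q-P\|_2^2\Tr\sigma$. Squaring (\ref{step}) gives
$\ell\Tr\sigma\leq2(D+1)^2\|\bar M-M\|_2^2$, and (\ref{var}) gives
$\E\ell\leq\gamma$. Hence $\E[1-w_n]\leq2n\gamma$, and
$\|\ket\psi-\ket\phi\|\leq\epsilon$ with probability at least $3/4$. This
uses $O(n^2d^2\chi^3L^3/\epsilon^2)$ copies. It improves on the
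$n^3/\epsilon^4$ scaling of \cite{CMS26}, at the price of bond dimension
$L\chi$.

\paragraph{Conclusion}
Efficient MPS tomography follows from a rank bound, the mean and variance of
one random matrix, and the comparison (\ref{step}). The supports of the
reduced states never have to be located accurately. It is enough that each
step loses little weight, and the weight left at the end is both the fidelity
of the output and its certificate.

\end{document}
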